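# GRADIENT BOOSTING RUN FOREVER: THE EXACT UNIQUENESS THRESHOLD FOR PLANAR DYADIC TREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biau and Cadre (2017) showed that gradient boosting needs no early stopping if its trees are small enough. We study how large the trees can be in the planar case of their main example, where each tree has $k$ leaves and cuts cells at their midpoints. These trees span a space of dimension $N=(k+1)2^{k-2}$. For uniform covariates and any strongly convex loss, we prove that, as $k\to\infty$, the empirical risk minimizer targeted by boosting becomes unique after $(2\ln 2+o(1))N$ observations, with Gumbel fluctuations. With probability tending to one, this happens exactly when every possible leaf, and every set in an explicit family of checkerboards, contains an observation. The proof rests on a sharp count of sums of trees modulo 2. We also show that, for least squares regression with uniform covariates, independent noise of variance $\sigma^2$, and $N/n\to\rho<1$, the error at a new point is asymptotically normal with variance $\sigma^2\rho/(1-\rho)$. Consistency therefore fails for every $0<\rho<1$.

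## 1 Introduction

Since the work of Mason et al. (2000) and Friedman (2001), boosting has been understood as a descent method that minimizes an empirical risk over the linear span of a class of trees. Much of its statistical theory relies on stopping the descent early (Zhang and Yu, 2005; Bartlett and Traskin, 2007). Biau and Cadre (2017) take another route. They prove that two standard algorithms drive the empirical risk to its minimum, and then that the minimizer, which they call the boosting predictor, is consistent if the span grows slowly. Their example is the class of trees with $k_n$ leaves and midpoint cuts. In the plane, with the squared loss, their conditions amount to $k_n\to\infty$ and $k_n-\frac14\log_2n\to-\infty$.

This approach has a natural limit. The optimization theory controls the iterates only at the data points. It determines the predictions everywhere exactly when no nonzero combination of trees vanishes on the whole sample. Once the trees are too large for this, there are minimizers with arbitrarily large risk.

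The span of the planar midpoint trees is the hyperbolic cross space of Haar functions, so the question concerns the rank of a structured random matrix with $n$ rows and $N$ columns. Least squares on this space and its relatives has been analyzed by Bohn (2018), Marshall (2019), and Lippert et al. (2023). Like the general theorem of Cohen et al. (2013), these results need a sample size of order at least $N\log N$. Gaussian comparison (Tropp, 2025) removes such logarithms in several models, but loses a constant factor in the sample size even for Wishart matrices. Risk asymptotics for boosting run to convergence have been obtained for random feature dictionaries (Su et al., 2026). To our knowledge, the uniqueness threshold for these trees has not been determined.

Our main objective is to find it. Two natural guesses are that uniqueness begins when $n\approx N$, or when every possible leaf contains an observation. Section 2 describes a second obstruction, which has the shape of a checkerboard and is about as frequent as an empty leaf. Section 3 proves that, for uniform covariates and $k\to\infty$, these two obstructions decide the matter. The threshold is $2\ln2\cdot N\approx1.386\,N$, and the second guess is wrong with probability tending to $1/2$. Section 4 computes the limiting error of least squares boosting for $N/n\to\rho<1$. For uniform covariates and a bounded regression function, the clipped predictor is consistent whenever $k_n\to\infty$ and $k_n-\log_2n+\log_2\ln n\to-\infty$. This allows about four times as many leaves as the condition above. Consistency fails when $0<\rho<1$.

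Hitting time theorems for rank are known for matrices with independent entries (Addario-Berry and Eslava, 2014) and for random complexes (Kahle and Pittel, 2016). Bounding a corank by counting kernel vectors modulo 2 is also classical (Calkin, 1997; Linial and Meshulam, 2006). The new ingredient here is the count itself, Theorem 3.2.

The results are asymptotic and restricted to the plane. We do not bound the smallest singular value at the threshold, and we give no upper bound on the risk of the unclipped predictor. We also make no claim about the particular minimizer that an algorithm may select when $N\ge n$.

## 2 Boosting with dyadic trees

### 2.1 Mathematical context

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. pairs with $X_i\in[0,1)^2$, and let $\lambda$ be the Lebesgue measure. A *dyadic rectangle* is a product of two intervals of the form $[i2^{-j},(i+1)2^{-j})\subset[0,1)$. The class $\mathscr F_k$ consists of the zero function and of all $\pm1$-valued binary trees with $k$ leaves in which each cut halves a cell parallel to an axis. Throughout, $m=k-1$.

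For a field $\mathbb K$, let $V_m(\mathbb K)$ be the $\mathbb K$-linear span of the indicators of the dyadic rectangles of area $2^{-m}$, and write $V_m=V_m(\mathbb R)$. Then
$$\operatorname{lin}(\mathscr F_k)=V_m .$$
Indeed, each leaf is a dyadic rectangle of area at least $2^{-m}$. Conversely, each dyadic rectangle $R$ of area $2^{-m}$ is a leaf of a tree with $k$ leaves, and changing the sign on that leaf expresses $2\cdot\mathbf 1_R$ as a difference of two trees. By Lemma 5.1,
$$N:=\dim V_m=(m+2)2^{m-1}.$$

Let $\psi\ge0$ be a loss that is strongly convex in its first argument. A *boosting predictor* is a minimizer $\bar F_n$ over $V_m$ of
$$C_n(F)=\frac1n\sum_{i=1}^n\psi(F(X_i),Y_i).$$
By strong convexity, minimizers exist and have the same values at $X_1,\dots,X_n$. They therefore form a translate of
$$\mathscr K_n=\{f\in V_m:f(X_1)=\dots=f(X_n)=0\}.$$

Suppose in addition that $\psi(\cdot,y)$ has a Lipschitz derivative, and that its convexity and Lipschitz constants do not depend on $y$. Theorems 3.1 and 3.2 of Biau and Cadre (2017) state that the iterates $F_t$ of their two algorithms, with the step sizes given there, satisfy $C_n(F_t)\to\min_{V_m}C_n$. Hence $F_t(X_i)\to\bar F_n(X_i)$ for all $i$. By linearity, $F_t(x)\to\bar F_n(x)$ at every $x$ where all members of $\mathscr K_n$ vanish.

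If $\mathscr K_n=\{0\}$, the iterates thus converge uniformly on the square, to a limit that does not depend on the algorithm, the initial tree, or the way ties are broken. Otherwise, adding $f\in\mathscr K_n$ to the initial function of a run adds $f$ to every iterate.

### 2.2 Two obstructions

Call a set *empty* if it contains none of $X_1,\dots,X_n$. Two kinds of empty sets force $\mathscr K_n\neq\{0\}$.

- **Leaves.** There are $(m+1)2^m$ dyadic rectangles $E$ of area $2^{-m}$. Each is the support of $h_E=\mathbf 1_E\in V_m$.

- **Checkerboards.** Cut a dyadic rectangle of area $2^{1-m}$ into four quadrants, and let $E$ be the union of two diagonally opposite ones. The indicator of the left half of the rectangle, minus that of its top or bottom half, is a function $h_E\in V_m$ with support exactly $E$. There are $m2^m$ such sets.

We call these $(2m+1)2^m$ sets *elementary*. Each has area $2^{-m}$, and each point lies in exactly $2m+1$ of them. In terms of the first $m$ binary digits of the two coordinates, they are affine subspaces of $\mathbb F_2^{2m}$ of equal dimension. Distinct elementary sets therefore satisfy
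$$\lambda(E\cap E')\le2^{-m-1}.\tag{1}$$

## 3 Uniqueness of the boosting predictor

### 3.1 The threshold

Fix $m$ and reveal the observations one at a time. Let $\tau$ be the first $n$ for which $\mathscr K_n=\{0\}$. Let $\tau_{\rm el}$ be the first $n$ for which no elementary set is empty, and $\tau_{\rm leaf}$ the first for which no dyadic rectangle of area $2^{-m}$ is empty. Clearly, $\tau\ge\tau_{\rm el}\ge\tau_{\rm leaf}$.

**Theorem 3.1.** *Assume that $X_1$ is uniform on $[0,1)^2$, and let $m\to\infty$.*

*(i) Let $s\in\mathbb R$, and let $n=n(m)$ satisfy $n2^{-m}-\ln((2m+1)2^m)\to s$. With probability tending to one, the functions $h_E$ associated with the empty elementary sets form a basis of $\mathscr K_n$. Moreover, $\dim\mathscr K_n$ converges in distribution to a Poisson variable with mean $e^{-s}$.*

*(ii) One has $\mathbb P(\tau=\tau_{\rm el})\to1$ and, for every $s\in\mathbb R$,*
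$$\mathbb P\big(2^{-m}\tau-\ln((2m+1)2^m)\le s\big)\to\exp(-e^{-s}).$$
*In particular, $\tau/N\to2\ln2$ in probability.*

*(iii) One has $\mathbb P(\tau>\tau_{\rm leaf})\to1/2$.*

The difficulty is to exclude all other functions from $\mathscr K_n$. For this purpose we use the weight enumerator
$$W_m(\mu)=\sum_{f\in V_m(\mathbb F_2)}\exp\big(-\mu2^m\lambda(f=1)\big).$$

**Lemma 3.1.** *If $X_1$ has a density bounded below by $g_0$, then $\mathbb E\,2^{\dim\mathscr K_n}\le W_m(g_0n2^{-m})$.*

*Proof.* By Lemma 5.1, one family of $N$ indicator functions is a basis of $V_m(\mathbb K)$ for every $\mathbb K$. Evaluating it at the sample gives a matrix of zeros and ones, whose real rank is at least its rank modulo 2. Thus $2^{\dim\mathscr K_n}$ is at most the number of $f\in V_m(\mathbb F_2)$ that vanish on the sample. A given $f$ does so with probability at most $\exp(-g_0n\lambda(f=1))$. ∎

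**Theorem 3.2.** *There is an absolute constant $\Delta_\star$ such that, whenever $\Delta:=\mu-m\ln2\ge\Delta_\star$,*
$$\ln W_m(\mu)\le\exp(500\Delta^{-1/3})\,(2m+1)2^me^{-\mu}.$$

The range of $\mu$ is optimal up to an additive constant. The average of $\lambda(f=1)$ over $V_m(\mathbb F_2)$ is $1/2$, so Jensen's inequality gives $\ln W_m(\mu)\ge2^{m-1}(2\ln2-\Delta)$. The bound therefore fails for fixed $\Delta<2\ln2$ and large $m$. We need it at $\Delta\approx\ln m$, which leaves very little room. Theorem 3.2 is proved in Section 3.2.

*Proof of Theorem 3.1.* Take $n$ as in (i). Let $T$ be the number of empty elementary sets and $T'$ the number of empty checkerboards. Let $\mathscr G$ be the event that $T<m$ and that any two empty elementary sets overlap in area at most $2^{-m}/m$. By Lemma 5.2, $\mathbb P(\mathscr G)\to1$, and $T$ and $T'$ have Poisson limits with means $e^{-s}$ and $e^{-s}/2$.

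On $\mathscr G$, each empty elementary set has a *private part*: a subset of area exactly $(1-T/m)2^{-m}$ that meets no other empty elementary set. The corresponding functions $h_E$ are then linearly independent, so $\dim\mathscr K_n\ge T$. Consequently,
$$\mathbb P\big(\mathscr G\cap\{\dim\mathscr K_n>T\}\big)\le\mathbb E\,2^{\dim\mathscr K_n}-\mathbb E\,2^T\mathbf 1_{\mathscr G}.$$
For $\mu=n2^{-m}$, we have $\Delta=\ln(2m+1)+s+o(1)\to\infty$. By Lemma 3.1 and Theorem 3.2, the first expectation is at most $\exp(e^{-s})+o(1)$. By the Poisson limit and Fatou's lemma, the second is at least $\exp(e^{-s})-o(1)$. This proves (i). It also gives the limit law in (ii), since $\{\tau\le n\}=\{\dim\mathscr K_n=0\}$.

Now condition on $X_1,\dots,X_n$, and assume that $\mathscr G$ holds, that $T\ge1$, and that the $T$ functions $h_E$ span $\mathscr K_n$. The first later observation to fall in a given empty set is uniform in that set. With probability at least $1-T^2/m$, each of the $T$ sets is therefore first hit in its private part. In that case no nonzero combination of the $h_E$ vanishes on $X_1,\dots,X_{\tau_{\rm el}}$, and $\tau=\tau_{\rm el}$. Thus
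$$\limsup_{m\to\infty}\mathbb P(\tau\neq\tau_{\rm el})\le\exp(-e^{-s}),$$
and letting $s\to-\infty$ completes the proof of (ii).

In the same case, $\tau>\tau_{\rm leaf}$ if and only if the last of the $T$ sets to be hit is a checkerboard. The private parts are disjoint and have equal areas, so they are hit in uniformly random order. Hence
$$\limsup_{m\to\infty}\Big|\mathbb P(\tau>\tau_{\rm leaf})-\mathbb E\,\frac{T'}{T}\mathbf 1_{[T\ge1]}\Big|\le\exp(-e^{-s}).$$
Letting first $m\to\infty$ and then $s\to-\infty$, we have $e^sT\to1$ and $e^sT'\to1/2$ in probability. This proves (iii). ∎

The first-order threshold extends to nonuniform covariates.

**Corollary 3.1.** *Assume that $X_1$ has a continuous density $g$ on $[0,1]^2$ with $g_0=\min g>0$, and that $k=k_n\to\infty$. The probability that the boosting predictor is unique tends to $1$ if $\limsup N/n<g_0/(2\ln2)$, and to $0$ if $\liminf N/n>g_0/(2\ln2)$.*

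*Proof.* In the first case, $\mu=g_0n2^{-m}\ge(1+\epsilon)m\ln2$ for some $\epsilon>0$ and all large $n$. Lemma 3.1 and Theorem 3.2 give $\mathbb P(\mathscr K_n\neq\{0\})\le W_m(\mu)-1\to0$.

In the second case, choose $g_1>g_0$ and $\epsilon>0$ such that $g_1n2^{-m}\le(1-\epsilon)m\ln2$ for large $n$, and a dyadic square $Q$ on which $g\le g_1$. Partition $Q$ into dyadic rectangles of area $2^{-m}$. The expected number of empty ones is at least $\lambda(Q)2^m(1-g_12^{-m})^n\to\infty$. The emptiness events of two disjoint sets are negatively correlated, so Chebyshev's inequality concludes the proof. ∎

### 3.2 Counting modulo 2

Fix $m$ and $\mu$. Let $\mathscr J_r$ be the set of dyadic intervals of length $2^{-r}$. For $f\in V_r(\mathbb F_2)$ and $J\in\mathscr J_r$, let $\theta_J(f)$ be the proportion of the strip $[0,1)\times J$ on which $f=1$. For $u\in[0,1]^{\mathscr J_r}$, put $|u|=\sum_Ju_J$ and
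$$Z_r(u)=\sum_{f\in V_r(\mathbb F_2)}\exp\Big(-\mu\sum_{J\in\mathscr J_r}(1-u_J)\theta_J(f)\Big).$$
Then $W_m(\mu)=Z_m(0)$. One may think of $u_J$ as the fraction of the sample that has been erased from the strip.

For $r\ge1$ and $J\in\mathscr J_{r-1}$ with halves $J'$ and $J''$, set
$$\bar u_J=\frac{u_{J'}+u_{J''}}2,\qquad a_J=1-\max(u_{J'},u_{J''}).$$
For $c\in\{0,1\}^{\mathscr J_{r-1}}$, define $v^c_J=\bar u_J+c_Ja_J$, which lies in $[0,1]$.

**Lemma 3.2.** *One has $Z_0(u)=1+e^{-\mu(1-u)}$ and, for $r\ge1$,*
$$Z_r(u)=\sum_ce^{-\mu\,c\cdot a}\,Z_{r-1}(v^c)^2.$$

*Proof.* The formula for $Z_0$ is immediate. For $r\ge1$, label the halves so that $u_{J'}\ge u_{J''}$, and represent $f$ by $(f_0,f_1,c)$ as in Lemma 5.1. Let $t=(\theta_J(f_0)+\theta_J(f_1))/2$. Then $\theta_{J''}(f)=t$, while $\theta_{J'}(f)$ equals $t$ if $c_J=0$ and $1-t$ if $c_J=1$. In both cases,
$$(1-u_{J'})\theta_{J'}(f)+(1-u_{J''})\theta_{J''}(f)=c_Ja_J+(1-v^c_J)\big(\theta_J(f_0)+\theta_J(f_1)\big).$$
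It remains to sum over $f_0$, $f_1$, and $c$. ∎

We bound $2\ln Z_r$ by a potential, whose form is suggested by two cases. Erasing one strip leaves one function unconstrained. Erasing a dyadic block of $2^j$ strips leaves a space of dimension $(j+2)2^{j-1}$ unconstrained. The potential must thus charge $\ln4$ for an isolated erased strip, and a further $\ln2$ for each scale at which the erasures around it are dense.

For the second charge, let $\eta_i=2^{-i/2}/4$ and $\delta_{r,j}=2^{-j}+\eta_{r-j}$, so that $\delta_{r,j}\le3/4$ for $1\le j\le r$. Writing $u(I)=\sum_{J\subset I}u_J$, set
$$\Gamma_r(u)=\ln2\sum_{j=1}^r\ \sum_{I\in\mathscr J_{r-j}}\frac{\big(u(I)-2^j\delta_{r,j}\big)_+}{1-\delta_{r,j}}.$$
For the first charge, define, for $0\le r\le m$,
$$\Delta_r=\mu-r\ln2,\qquad L_r=\Delta_r^{2/3},$$
$$\omega_r(t)=\min\big(1,\sqrt{8t},L_rt\big),\qquad\chi_r(t)=\big(1-\omega_r(1-t)\big)\ln4.$$
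On $[0,1]$, the function $\chi_r$ is convex and $2L_r$-Lipschitz, and it increases from $0$ to $\ln4$. Also, $\chi_{r-1}\le\chi_r$. Finally, let $\alpha_r=100\sum_{i=0}^rL_i^{-2}$. Comparison with an integral gives
$$\alpha_m\le500\Delta^{-1/3}\le1$$
when $\Delta_\star$ is large enough.

*Proof of Theorem 3.2.* Let $b_r=(2r+1)2^re^{\alpha_m-\mu}$. We prove by induction on $r\le m$ that, for all $u\in[0,1]^{\mathscr J_r}$,
$$2\ln Z_r(u)\le2b_r+\Gamma_r(u)+\sum_J\chi_r(u_J)+\alpha_r|u|.\tag{2}$$
The theorem is the case $r=m$, $u=0$. The case $r=0$ is Lemma 5.4(i).

Let $r\ge1$ and write $\chi=\chi_r$, $L=L_r$. Order $\mathscr J_{r-1}$ from left to right, and pass from $\bar u$ to $v^c$ by changing one coordinate at a time. Let $z^c_J$ be the value of the function $z_{r-1,J}$ of Lemma 5.3 just before coordinate $J$ is changed. Define
$$\nu^c_J=\mu-z^c_J-\alpha_r,\qquad p^c_J=\exp\big(-\nu^c_Ja_J+\chi(\bar u_J+a_J)-\chi(\bar u_J)\big).$$
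By Lemma 5.3(ii),
$$\nu^c_J\ge\Delta_r-6\ge\Delta_r/2\qquad\text{and}\qquad\Gamma_{r-1}(v^c)\le\Gamma_{r-1}(\bar u)+\sum_Jc_Ja_Jz^c_J.$$
Since $\chi_{r-1}\le\chi$ and $\alpha_r-\alpha_{r-1}=100L^{-2}$, the induction hypothesis yields
$$e^{-\mu\,c\cdot a}Z_{r-1}(v^c)^2\le\exp\big(H-100L^{-2}c\cdot a\big)\prod_J(p^c_J)^{c_J},$$
where
$$H=2b_{r-1}+\Gamma_{r-1}(\bar u)+\sum_J\chi(\bar u_J)+\alpha_{r-1}|\bar u|.$$

The number $p^c_J$ depends only on the coordinates of $c$ that precede $J$. Summing out the coordinates from last to first, we get
$$\sum_c\prod_J\frac{(p^c_J)^{c_J}}{1+p^c_J}=1.$$
Together with Lemma 3.2, this gives
$$\ln Z_r(u)\le H+\max_c\Big(\sum_J\ln(1+p^c_J)-100L^{-2}c\cdot a\Big).\tag{3}$$

By Lemma 5.4(ii),
$$\ln(1+p^c_J)\le\frac{\chi(u_{J'})+\chi(u_{J''})}2-\chi(\bar u_J)+(4\bar u_J-3)_+\ln2+4e^{-\nu^c_J}+96L^{-2}\bar u_J.\tag{4}$$
By monotonicity, $z^c_J\le z_{r-1,J}(v^c)$. The last assertion of Lemma 5.3 then shows that
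$$\sum_J4e^{-\nu^c_J}\le2^{r+1}e^{\alpha_m-\mu}\big(1+2^{12}|v^c|\big)\le2^{r+1}e^{\alpha_m-\mu}+L^{-2}\big(|\bar u|+c\cdot a\big),\tag{5}$$
because $2^{13}e^{1-\Delta_r}\le L^{-2}$ when $\Delta_\star$ is large.

Insert (4) and (5) into (3). The total coefficient of $c\cdot a$ is negative, and the terms $\chi(\bar u_J)$ cancel. Using Lemma 5.3(i), we obtain
$$\ln Z_r(u)\le2b_{r-1}+2^{r+1}e^{\alpha_m-\mu}+\frac12\Gamma_r(u)+\frac12\sum_{J\in\mathscr J_r}\chi(u_J)+\alpha_r|\bar u|.$$
This is (2), since $2b_{r-1}+2^{r+1}e^{\alpha_m-\mu}=b_r$ and $|\bar u|=|u|/2$. ∎

## 4 Large sample properties

We turn to the statistical error of the predictor, in the following setting.

**Assumption A.** The variable $X_1$ is uniform on $[0,1)^2$, and $Y_1=F^\star(X_1)+\varepsilon_1$, where $F^\star\in L^2(\lambda)$. The noise $\varepsilon_1$ is independent of $X_1$ and centered, with variance $\sigma^2\in(0,\infty)$. The loss is $\psi(t,y)=(y-t)^2+\gamma_nt^2$, with $0\le\gamma_n\to0$.

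Let $X=X_{n+1}$ be a new covariate, and let $A(F)=\mathbb E(Y_1-F(X_1))^2$ denote the risk of a fixed function $F$.

**Theorem 4.1.** *Assume that Assumption **A** holds, that $k_n\to\infty$, and that $N/n\to\rho\in[0,1)$. With probability tending to one, all boosting predictors take the same value at $X$. For any measurable choice of $\bar F_n$,*
$$\bar F_n(X)-F^\star(X)\to\mathscr N\Big(0,\frac{\sigma^2\rho}{1-\rho}\Big)\quad\text{in distribution.}$$

The variance is the familiar one for least squares with independent features (see Hastie et al., 2022). Note that the theorem covers the range $1/(2\ln2)<\rho<1$. There the predictor is not unique, but its versions differ only on a set of vanishing area.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, every measurable choice of $\bar F_n$ satisfies*
$$\liminf_{n\to\infty}\mathbb EA(\bar F_n)\ge A(F^\star)+\frac{\sigma^2\rho}{1-\rho}.$$
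*If $\sup|F^\star|<B$ and $\tilde F_n$ is $\bar F_n$ clipped to $[-B,B]$, then $\mathbb EA(\tilde F_n)\to A(F^\star)$ if and only if $\rho=0$.*

*Proof.* The expected excess risk is $\mathbb E(\bar F_n(X)-F^\star(X))^2$, so the first claim follows from Fatou's lemma. If $\rho=0$, the error of $\tilde F_n$ is bounded and tends to zero in probability. If $\rho>0$, it does not tend to zero in probability, because its absolute value is at least $\min(|\bar F_n(X)-F^\star(X)|,\,B-\sup|F^\star|)$. ∎

Bounded responses are allowed here. The conclusion of the consistency theorem of Biau and Cadre (2017) is therefore false for $0<\rho<1$, however slowly the penalty $\gamma_n$ tends to zero.

For the proof, let $\Phi(x)\in\mathbb R^N$ list the values at $x$ of an orthonormal basis of $V_m\subset L^2(\lambda)$. Put
$$\Phi_i=\Phi(X_i),\qquad S=\sum_{i=1}^n\Phi_i\Phi_i^\top,\qquad q_b(x)=\Phi(x)^\top(S+bI)^{-1}\Phi(x)\quad(b>0).$$
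Let $q=\lim_{b\downarrow0}q_b(X)$. This limit is finite if and only if $\Phi(X)$ lies in the range of $S$, that is, if and only if all members of $\mathscr K_n$ vanish at $X$. In that case, let $w_i=\Phi(X)^\top S^+\Phi_i$, where $S^+$ is the pseudoinverse. Then $\sum_iw_i^2=q$, and $\sum_iw_if(X_i)=f(X)$ for all $f\in V_m$.

*Proof of Theorem 4.1.* The penalty multiplies the minimizers by $(1+\gamma_n)^{-1}$, so we may take $\gamma_n=0$. By Lemma 5.6, $q\to\rho/(1-\rho)$ and $\max_i|w_i|\to0$ in probability. In particular, $\mathbb P(q<\infty)\to1$, which is the first claim. We work on this event.

Let $G$ be $F^\star$ minus its orthogonal projection onto $V_m$. Then $\|G\|_2\to0$, since $V_m$ contains the indicators of all dyadic squares of side $2^{-\lfloor m/2\rfloor}$. As $\bar F_n(X)=\sum_iw_iY_i$,
$$\bar F_n(X)-F^\star(X)=\sum_{i=1}^nw_i\varepsilon_i-\Big(G(X)-\sum_{i=1}^nw_iG(X_i)\Big).$$
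Lindeberg's theorem, applied conditionally on the covariates, shows that the first sum has the announced limit.

Let $e_1,\dots,e_{n+1}$ be the residuals of the least squares fit of $G$ by $V_m$ at $X_1,\dots,X_{n+1}$. The term in parentheses equals $e_{n+1}-\sum_{i\le n}w_ie_i$. The normal equations $\sum_{i\le n+1}e_i\Phi_i=0$ turn this into $(1+q)e_{n+1}$. By exchangeability, $\mathbb Ee_{n+1}^2\le\|G\|_2^2\to0$, and the proof is complete. ∎

## 5 Some technical lemmas

**Lemma 5.1.** *Let $\mathbb K$ be a field and $r\ge1$. For each $J\in\mathscr J_{r-1}$, choose one half $J'$ of $J$. The formula*
$$f(x_1,x_2)=f_0(2x_1,x_2)\mathbf 1_{[x_1<1/2]}+f_1(2x_1-1,x_2)\mathbf 1_{[x_1\ge1/2]}+\sum_Jc_J\mathbf 1_{J'}(x_2)$$
*defines a linear bijection from $V_{r-1}(\mathbb K)^2\times\mathbb K^{\mathscr J_{r-1}}$ onto $V_r(\mathbb K)$. Consequently, $V_r(\mathbb K)$ has a basis of $(r+2)2^{r-1}$ indicator functions that does not depend on $\mathbb K$.*

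*Proof.* The first two terms range over the span of the indicators of the dyadic rectangles of area $2^{-r}$ and width at most $1/2$. This span contains the indicator of each strip $[0,1)\times J$. Adding the last term thus produces both halves of each strip, which are the remaining generators of $V_r(\mathbb K)$. For injectivity, note that the first two terms are constant in $x_2$ on each $J$. Hence $f$ determines $c$, and then $f_0$ and $f_1$. The last assertion follows by induction from $V_0(\mathbb K)=\mathbb K$. ∎

**Lemma 5.2.** *In the setting of Theorem 3.1(i), $T$ and $T'$ converge in distribution to Poisson variables with means $e^{-s}$ and $e^{-s}/2$, and $\mathbb P(\mathscr G)\to1$.*

*Proof.* Let $\mu=n2^{-m}$, $\Lambda=(2m+1)2^me^{-\mu}$, and $t_{E,E'}=2^m\lambda(E\cap E')$. Then $\Lambda\to e^{-s}$ and $\sum_{E'}t_{E,E'}=2m+1$. By (1), $t_{E,E'}\le1/2$ for $E\neq E'$.

First let the sample size be Poisson with mean $n$. We use the following result (Barbour et al., 1992, Corollary 2.E.1). If $T$ is a sum of indicators with means $\pi_E$, all of them decreasing functions of the same independent variables, then its total variation distance to the Poisson law with mean $\mathbb ET$ is at most $\operatorname{Var}T-\mathbb ET+2\sum_E\pi_E^2$. Here the independent variables are the counts in the dyadic squares of side $2^{-m}$, and $\pi_E=e^{-\mu}$. Thus $\sum_E\pi_E^2=\Lambda e^{-\mu}\to0$. By convexity, $e^{\mu t}-1\le2te^{\mu/2}$ for $0\le t\le1/2$, so
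$$\operatorname{Var}T-\mathbb ET\le\sum_{E\neq E'}e^{-2\mu}\big(e^{\mu t_{E,E'}}-1\big)\le2\Lambda(2m+1)e^{-\mu/2}\to0.$$
The same argument applies to $T'$, whose mean tends to $e^{-s}/2$.

Both counts decrease with the sample size. Poisson sample sizes with means $n\pm n^{2/3}$ bracket $n$ with probability tending to one, and $n^{2/3}2^{-m}\to0$. The limits therefore hold for a sample of size $n$ as well.

Finally, for each $E$, at most $m(2m+1)$ sets $E'$ have $t_{E,E'}>1/m$. By (1), two distinct elementary sets are both empty with probability at most $e^{-3\mu/2}$. Hence $\mathbb P(\mathscr G^c)\le\mathbb P(T\ge m)+\Lambda m(2m+1)e^{-\mu/2}\to0$. ∎

**Lemma 5.3.** *(i) For $r\ge1$ and $u\in[0,1]^{\mathscr J_r}$,*
$$\Gamma_{r-1}(\bar u)+\ln2\sum_{J\in\mathscr J_{r-1}}(4\bar u_J-3)_+\le\frac12\Gamma_r(u).$$

*(ii) For $r\ge0$ and $J\in\mathscr J_r$, there is a coordinatewise nondecreasing function $z_{r,J}:[0,1]^{\mathscr J_r}\to[0,(r+8)\ln2]$ such that increasing $v_J$ by $a\in[0,1-v_J]$ increases $\Gamma_r(v)$ by at most $a\,z_{r,J}(v)$. Moreover,*
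$$\sum_Je^{z_{r,J}(v)}\le2^r\big(1+2^{12}|v|\big).$$

*Proof.* (i) For $t\le1$, the ratio $(t-\delta)_+/(1-\delta)$ is nonincreasing in $\delta\in[0,1)$. Let $j\ge2$ and $I\in\mathscr J_{r-j}$. Since $\bar u(I)=u(I)/2$ and $\delta_{r-1,j-1}>\delta_{r,j}$, the term of $I$ in $\Gamma_{r-1}(\bar u)$ is at most half its term in $\Gamma_r(u)$. For $j=1$, half the term of $J\in\mathscr J_{r-1}$ in $\Gamma_r(u)$ is at least $(4\bar u_J-3)_+\ln2$, because $\delta_{r,1}\le3/4$.

(ii) Let $\ell_J$ be the largest $j\in\{1,\dots,r\}$ for which the interval $I\in\mathscr J_{r-j}$ containing $J$ satisfies $v(I)>2^j\eta_{r-j}$. Put $\ell_J=0$ if there is no such $j$. Define
$$z_{r,J}(v)=\ln2\sum_{j=1}^{\ell_J}\frac1{1-\delta_{r,j}},$$
which is nondecreasing in $v$. For $j>\ell_J$, we have $v(I)+a\le2^j\eta_{r-j}+1=2^j\delta_{r,j}$, so the term of $I$ remains zero. This gives the bound on the increase.

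Since $(1-\delta)^{-1}\le1+4\delta$ for $\delta\le3/4$, and $\sum_j\delta_{r,j}<2$, we have $z_{r,J}(v)\le(\ell_J+8)\ln2$. Also, $z_{r,J}(v)=0$ when $\ell_J=0$. For $j\ge1$, at most $|v|/\eta_{r-j}$ intervals $J$ have $\ell_J=j$. Therefore
$$\sum_Je^{z_{r,J}(v)}\le2^r+|v|\sum_{j=1}^r\frac{2^{j+8}}{\eta_{r-j}}\le2^r+2^{r+10}|v|\sum_{i\ge0}2^{-i/2},$$
and the last sum is less than $4$. ∎

**Lemma 5.4.** *If $\Delta_\star$ is large enough and $\Delta\ge\Delta_\star$, the following hold.*

*(i) For $u\in[0,1]$,* $\ 2\ln(1+e^{-\mu(1-u)})\le2e^{-\mu}+\chi_0(u)+4L_0^{-2}u$.

*(ii) Let $r\le m$, $\nu\ge\Delta_r/2$, and $u',u''\in[0,1]$. Put $\bar u=(u'+u'')/2$, $a=1-\max(u',u'')$, and*
$$p=\exp\big(-\nu a+\chi_r(\bar u+a)-\chi_r(\bar u)\big),\qquad D=\frac{\chi_r(u')+\chi_r(u'')}2-\chi_r(\bar u)+(4\bar u-3)_+\ln2.$$
*Then $\ln(1+p)\le D+4e^{-\nu}+96L_r^{-2}\bar u$.*

*Proof.* Write $L=L_r$ and $\omega=\omega_r$, and recall that $\Delta_r\ge\Delta_\star$. Let $\xi\ge\Delta_r/4$. For $\Delta_\star$ large, both $e^{-\xi/L}$ and $2e^{-\xi/2}$ are at most $L^{-2}$. Convexity on $[0,1/L]$ and monotonicity give
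$$\ln(1+e^{-\xi t})\le(1-Lt)_+\ln2+L^{-2}\qquad(t\ge0),\tag{6}$$
and convexity on $[1/2,1]$ gives
$$e^{-\xi t}\le e^{-\xi}+L^{-2}(1-t)\qquad(1/2\le t\le1).\tag{7}$$

(i) Take $r=0$, $\xi=\mu$, and $t=1-u$. If $u\le1/2$, use (7). If $u>1/2$, use (6) and $(1-Lt)_+\le1-\omega(t)$.

(ii) By convexity of $\chi_r$, we have $D\ge0$. If $a\ge1/2$, then (7) and $1-a\le2\bar u$ give
$$p\le4e^{-\nu a}\le4e^{-\nu}+8L^{-2}\bar u,$$
which suffices.

Assume that $a<1/2$, so that $\bar u\ge1/4$. We have $p\le e^{-(\nu-2L)a}$ and $\nu-2L\ge\Delta_r/4$. By (6),
$$\ln(1+p)\le(1-La)_+\ln2+L^{-2}.\tag{8}$$
With $M=1-\bar u$, the numbers $1-u'$ and $1-u''$ are $a$ and $2M-a$ in some order. Hence
$$\frac D{\ln2}=2\omega(M)-\omega(a)-\omega(2M-a)+(1-4M)_+\ge U-La,$$
where $U=2\omega(M)-\omega(2M)+(1-4M)_+$. We check that $U\ge1-32L^{-2}$.

- If $M\le8L^{-2}$, then $2\omega(M)\ge\omega(2M)$ by concavity, and $1-4M\ge1-32L^{-2}$.
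- If $8L^{-2}<M\le1/8$, then $2\omega(M)-\omega(2M)\ge(2-\sqrt2)\sqrt{8M}\ge4M$.
- If $M>1/8$, then $2\omega(M)-\omega(2M)=1$.

Since also $D\ge0$, it follows that $D\ge\big((1-La)_+-32L^{-2}\big)\ln2$. With (8), this gives $\ln(1+p)\le D+24L^{-2}\le D+96L^{-2}\bar u$. ∎

The next lemma is a Nikol'skii inequality of a type well known for hyperbolic crosses (Dũng et al., 2018). The martingale structure of $V_m$ used in its proof also appears in Marshall (2019).

**Lemma 5.5.** *For every $f\in V_m$, $\ \|f\|_4^4\le36\cdot2^m\|f\|_2^4$.*

*Proof.* Let $\Pi_j$ average in $x_2$ over the intervals of $\mathscr J_j$, and let $\Pi_{-1}=0$. The functions $f_j=(\Pi_j-\Pi_{j-1})f$, $0\le j\le m$, are orthogonal and sum to $f$. Checking on the generators of $V_m$, we see that $f_j$ is constant on the dyadic rectangles of width $2^{j-m}$ and height $2^{-j}$.

Let $i\le j$, and let $Q$ be a dyadic rectangle of width $2^{j-m}$ and height $2^{-i}$. On $Q$, the function $f_i$ depends only on $x_1$, and $f_j$ only on $x_2$. Thus $\int_Qf_i^2f_j^2=\lambda(Q)^{-1}\int_Qf_i^2\int_Qf_j^2$. Summing over $Q$ gives $\|f_if_j\|_2\le2^{(m-|i-j|)/2}\|f_i\|_2\|f_j\|_2$. Since $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$, we conclude that $\|f^2\|_2\le6\cdot2^{m/2}\|f\|_2^2$. ∎

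The last lemma combines the usual leave-one-out resolvent argument (Bai and Zhou, 2008) with a dimension count similar to the use of the area theorem by Kudekar et al. (2017).

**Lemma 5.6.** *Under the assumptions of Theorem 4.1, $q\to\rho/(1-\rho)$ and $\max_i|w_i|\to0$ in probability.*

*Proof.* Consider the maps that add fixed bits, modulo 2, to the first $m$ digits of each coordinate. They preserve $\lambda$ and $V_m$, and they act transitively on the dyadic squares of side $2^{-m}$, on each of which $\Phi$ is constant. Hence neither $\|\Phi(x)\|$ nor the law of $q_b(x)$ depends on $x$. Integrating in $x$, we find
$$\|\Phi(x)\|^2=N,\qquad\bar q_b:=\mathbb Eq_b(x)=\mathbb E\operatorname{tr}(S+bI)^{-1}.$$

Fix $\beta>0$ and take $b=\beta n$. Let a superscript $(i)$ indicate that $X_i$ is left out, and put $y_i(x)=\Phi(x)^\top(S^{(i)}+bI)^{-1}\Phi_i$. As a function of $X_i$, this belongs to $V_m$ and has norm at most $\sqrt N/b$. By Lemma 5.5, uniformly in $x$,
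$$\sum_{i=1}^n\mathbb Ey_i(x)^4\le36\cdot2^mnN^2b^{-4}\to0,\tag{9}$$
since $2^m=o(N)$ and $N=O(n)$. The Sherman–Morrison formula gives $0\le q^{(i)}_b(x)-q_b(x)\le y_i(x)^2$. By (9) and the Efron–Stein inequality, both $q_b(x)-\bar q_b$ and $q^{(i)}_b(x)-\bar q_b$ tend to zero in mean square, uniformly in $x$.

Let $h(t)=t/(1+t)$, with $h(\infty)=1$. The same formula gives
$$N-b\operatorname{tr}(S+bI)^{-1}=\sum_{i=1}^nh\big(q^{(i)}_b(X_i)\big).\tag{10}$$
Taking expectations, we obtain $\beta\bar q_b+h(\bar q_b)\to\rho$. Thus $q_b(X)$ converges in probability to the unique root $t_\beta\ge0$ of $\beta t+h(t)=\rho$. As $\beta\downarrow0$, this root increases to $\rho/(1-\rho)$. Since $q\ge q_b(X)$, it follows that $\mathbb E(\rho-h(q))_+\to0$.

On the other hand, (10) applied to $n+1$ points gives $\mathbb Eh(q_b(X))\le N/(n+1)$ for every $b>0$, by exchangeability. Hence $\mathbb Eh(q)\le N/(n+1)$, and the right-hand side tends to $\rho$. The two bounds imply that $\mathbb E|h(q)-\rho|\to0$, which is the first claim.

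Finally, let $w_{i,b}=\Phi(X)^\top(S+bI)^{-1}\Phi_i$ with $b=\beta n$. Then $|w_{i,b}|\le|y_i(X)|$, so $\max_i|w_{i,b}|\to0$ in probability by (9). On $\{q<\infty\}$, diagonalize $S$ and use
$$t\Big(\frac1t-\frac1{t+b}\Big)^2\le\frac1t-\frac1{t+b}\qquad(t>0)$$
to get $\sum_i(w_i-w_{i,b})^2\le q-q_b(X)$. The right-hand side tends in probability to $\rho/(1-\rho)-t_\beta$. Letting $\beta\downarrow0$ proves the second claim. ∎
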